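\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Regret for Low-Rank Online Assortment\\ with Dual Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retail platform that personalizes its assortments must learn how user features interact with item features. Lee, Sun and Liu modeled this interaction by a rank-$r$ matrix in a multinomial logit model and obtained regret $\tilde O(r(d_1+d_2)\sqrt T)$, where $d_1$ and $d_2$ are the user and item dimensions and $T$ is the horizon. We give a polynomial-time policy with regret $\tilde O(\sqrt{r(d_1+d_2)T})$, where the catalog size enters only through logarithms. A second version has regret $\tilde O((r\sqrt{d_1}+\sqrt r\,d_2)\sqrt T)$ with no dependence on the catalog size. Both bounds hold under the assumptions of the earlier work, up to an additive term that is polylogarithmic in $T$, and we give their dependence on the conditioning explicitly. For well-conditioned instances with fixed assortment capacity, we prove lower bounds that match both rates. The policy estimates the block of the parameter matrix that earlier methods discard, and it explores with a concave bonus that requires confidence intervals to be narrow only under the policy that collected the data.
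\end{abstract}

\noindent\textbf{\textit{Keywords---}} Assortment selection, contextual bandit, low-rank matrix, minimax regret, multinomial logit model

\section{Introduction}

An online retailer can show each visitor only a few of its $N$ items. The best selection depends on the visitor, and the retailer learns about preferences only through the purchases that follow its own selections. When users have $d_1$ features and items have $d_2$, there are $d_1d_2$ interaction coefficients to learn.

Lee, Sun and Liu \cite{LSL} assumed that these coefficients form a matrix of rank $r$, and called the resulting problem Low-rank Online Assortment with Dual-contexts (LOAD). Their policy, ELSA-UCB, estimates the singular subspaces from random assortments and discards the block of the matrix orthogonal to both. It then runs an upper confidence bound (UCB) rule on the remaining coordinates. Their main theorem gives regret $\tilde O(r(d_1+d_2)\sqrt T)$. The best policies that ignore the rank have regret $\tilde O(\sqrt{d_1d_2T})$ if factors of $\log N$ are allowed \cite{OI,HBZ,ZHS}. For a catalog of polynomial size, the low-rank guarantee is therefore no better than the unstructured one.

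We improve on both guarantees and determine the optimal dependence on $d_1$, $d_2$, $r$ and $T$. Table~\ref{tab} compares the leading terms. As in \cite{LSL}, the table treats conditioning parameters as constants; Theorem~\ref{thm:upper} displays them.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
 & Powers of $\log N$ allowed & No dependence on $N$\\ \hline
Rank ignored & $\sqrt{d_1d_2T}$ \ \cite{OI,HBZ,ZHS} & $d_1d_2\sqrt T$ \ \cite{CWZ,LO}\\
ELSA-UCB \cite{LSL} & $r(d_1+d_2)\sqrt T$ & $r(d_1+d_2)\sqrt T$\\
Upper bound (Theorem~\ref{thm:upper}) & $\sqrt{r(d_1+d_2)T}$ & $(r\sqrt{d_1}+\sqrt r\,d_2)\sqrt T$\\
Lower bound (Theorem~\ref{thm:lower}) & $\sqrt{r(d_1+d_2)T}$ & $(r\sqrt{d_1}+\sqrt r\,d_2)\sqrt T$\\ \hline
\end{tabular}
\caption{Leading terms of the regret for fixed capacity, up to logarithmic factors.}
\label{tab}
\end{table}

The main obstacle is the discarded block. After about $\sqrt T$ rounds of exploration, its size is of order $T^{-1/2}$, like the statistical error. If it is treated as an arbitrary misspecification, its effect is multiplied by the square root of the dimension \cite{LSW}. We avoid this loss in two steps.

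First, we estimate the block. In a matrix of rank $r$ it is determined by the other three blocks, and we substitute independent estimates into that formula. The remaining error behaves like noise in every fixed direction, and its size can be computed from the data.

Second, the resulting confidence intervals are valid for all items, but our bound on their width holds only on average under the policy that collected the data. The usual UCB argument does not apply to such intervals. We instead randomize the assortment, using a slightly concave exploration bonus. Concavity lets us convert the average guarantee into a regret bound with polylogarithmically many updates.

\subsection{Related Work}

\begin{itemize}
\item \textbf{Contextual Dynamic Assortment Selection.}
For multinomial logit (MNL) utilities that are linear in $D$ features, Chen, Wang and Zhou \cite{CWZ} obtained regret $\tilde O(D\sqrt T)$. Lee and Oh \cite{LO} obtained this rate with a leading term free of the curvature constant $\kappa$. Oh and Iyengar \cite{OI} obtained $\tilde O(\kappa^{-1}\sqrt{DT})$ with factors of $\log N$, and \cite{HBZ,ZHS} removed $\kappa$ from that leading term. These results apply to LOAD with $D=d_1d_2$. Kallus and Udell \cite{KU} studied a low-rank table of user types and items without features. Our model, our assumptions and our two-stage outline come from \cite{LSL}.

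\item \textbf{Low-Rank Bandits.}
Estimating subspaces and then running a linear bandit goes back to Jun et al.\ \cite{JWWN}, and Kang, Hsieh and Lee \cite{KHL} developed the truncation step. In those papers the learner chooses the whole matrix feature. The closest work with random users is that of Jedra et al.\ \cite{JRSP}. They treat one-hot features and additive noise, handle the discarded block as misspecification, and obtain regret $\tilde O(r^{5/4}(d_1+d_2)^{3/4}\sqrt T)$. Square-root dependence on $d_1+d_2$ is known for one-hot features when the users form $r$ groups of identical preferences \cite{LLA}. We allow arbitrary features and need no clustering or incoherence.

\item \textbf{Estimation and Exploration Tools.}
Recovering a missing block through a Schur complement is the basis of structured matrix completion \cite{CCZ}, and sample splitting is standard in low-rank inference \cite{XY}. Exploration by maximizing estimated reward plus a concave regularizer appears in \cite{FGMZ}. Our regularizer is a weighted form of the Tsallis entropy \cite{ALT}, whose matrix version is used in \cite{ALO}. Comparing purchases with non-purchases to estimate a utility follows \cite{AAGZ}. Our contributions are the computable confidence bound for the completed block and the argument that turns average widths into a regret bound.
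\end{itemize}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $d=d_1+d_2$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ip XY=\tr(X^\top Y)$. For a positive semidefinite operator $W$, let $\|y\|_W^2=\ip y{Wy}$. The operator $y\mapsto\ip xyx$ is $x\otimes x$, and $e_i$ is a coordinate vector. The letters $c,C$ denote positive universal constants that may change between lines. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

\section{Problem Formulation}

Item $i\in[N]$ has a known feature vector $p_i\in\R^{d_2}$ and a known revenue $r_i\ge0$, scaled so that $\max_ir_i=1$. A user with features $q\in\R^{d_1}$ has utilities $v_i(q)=p_i^\top\Phi^*q$, where the unknown matrix $\Phi^*\in\R^{d_2\times d_1}$ has rank $r$. The feasible assortments are $\mathcal S=\{S\subset[N]:|S|\le K\}$, with $K\le N$. For $u\in\R^N$, define
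\[
\pi_0(S,u)=\frac1{1+\sum_{j\in S}e^{u_j}},\qquad
\pi_i(S,u)=\one\{i\in S\}e^{u_i}\pi_0(S,u),\qquad
R(S,u)=\sum_{i=1}^Nr_i\pi_i(S,u).
\]
For a distribution $\rho$ on $\mathcal S$, we write $\pi_i(\rho,u)$ and $R(\rho,u)$ for the averages over $S\sim\rho$.

At time $t$ the platform sees $q_t$ and offers $S_t\in\mathcal S$. The user chooses $i\in S_t\cup\{0\}$ with probability $\pi_i(S_t,v(q_t))$, where $0$ means no purchase. Let $y_{it}$ be the indicator of this choice. With $R^*(q)=\max_{S\in\mathcal S}R(S,v(q))$, the regret is
\[
\mathcal R_T=\E\sum_{t=1}^T\big[R^*(q_t)-R(S_t,v(q_t))\big].
\]

\section{Algorithm}

Our policy, Explore-Complete-Certify (ECC), has an exploration stage followed by $M$ epochs of lengths $n_1,\dots,n_M$. All tuning parameters are specified in Section~\ref{sec:main}. If an inverse or a maximum likelihood estimator (MLE) below does not exist, we use the pseudo-inverse or zero, respectively.

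\subsection{Estimation of Subspace}\label{sec:sub}

We first normalize the features. For a distribution $\xi$ on items, let $\Sigma_\xi=\sum_i\xi_ip_ip_i^\top$. A design $\xi'$ with $\max_ip_i^\top\Sigma_{\xi'}^{-1}p_i\le2d_2$ exists by the Kiefer--Wolfowitz theorem and can be computed in polynomial time \cite[Chapter 21]{LS}. Let $\xi$ be the average of $\xi'$ and the uniform distribution. Let $\hat\Sigma_q$ be the empirical second moment of the first $n_0$ users, who may be offered anything. From then on we replace
\begin{equation}\label{eq:white}
p_i\leftarrow\Sigma_\xi^{-1/2}p_i,\qquad q\leftarrow\hat\Sigma_q^{-1/2}q,\qquad \Phi^*\leftarrow\Sigma_\xi^{1/2}\Phi^*\hat\Sigma_q^{1/2}.
\end{equation}

A \emph{pilot} is the unconstrained logistic MLE of $\Phi^*$ from $n_0$ new users, each of whom is offered one item drawn from $\xi$. We collect an initial pilot $\hat\Phi_0$ and three further pilots for each epoch. Exploration thus lasts $T_0=(3M+2)n_0$ rounds. The pilots assigned to an epoch are not used until that epoch ends.

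Let $\tilde\Phi_0,\tilde\Phi_1,\tilde\Phi_2$ be the pilots of one epoch, and let $\hat U\hat D\hat V^\top$ be the rank-$r$ truncated singular value decomposition (SVD) of $\tilde\Phi_0$. Put
\[
A=\hat V\hat D^{-1}\hat U^\top,\quad P_U=I-\hat U\hat U^\top,\quad P_V=I-\hat V\hat V^\top,\quad
Y^\perp=P_UYP_V,\quad Y^\parallel=Y-Y^\perp.
\]
The reduced space $\mathcal T=\{Y:Y^\perp=0\}$ has dimension $r(d-r)$. Truncation would replace $(\Phi^*)^\perp$ by zero. We use the completed matrix
\begin{equation}\label{eq:complete}
\Phi^\circ=\tilde\Phi_1^\parallel+(\tilde\Phi_1A\tilde\Phi_2)^\perp.
\end{equation}
Let $F_1=P_U\tilde\Phi_1A$ and $F_2=A\tilde\Phi_2P_V$. The uncertainty of the completed block in direction $Y$ is measured by the seminorm
\begin{equation}\label{eq:semi}
\sn Y^2=s^2\|Y^\perp F_2^\top\|_F^2+s^2\|F_1^\top Y^\perp\|_F^2+s^4\|A\|_F^2\|Y^\perp\|_F^2,
\end{equation}
where the parameter $s$ is the accuracy of a pilot in a fixed unit direction.

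\subsection{Optimistic Stage}

The policy has two versions. Version I keeps an interval for each item, and Version II keeps an ellipsoid in the item feature space. To treat them together, write $p_i^\top\Phi q=\varphi_i^\top\theta(q;\Phi)$ with vectors in $\R^{N'}$, as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
\hline
Version & $N'$ & $\varphi_i$ & $\theta(q;\Phi)$ & Test directions $\mathcal Y$ & $(\ell_1,\ell_2)$\\ \hline
I & $N$ & $e_i$ & $(p_i^\top\Phi q)_{i\in[N]}$ & multiples of some $e_i$ & $(1,1)$\\
II & $d_2$ & $p_i/(2\sqrt{d_2})$ & $2\sqrt{d_2}\,\Phi q$ & $\R^{d_2}$ & $(r,d_2)$\\ \hline
\end{tabular}
\end{center}
Epoch $m$ produces a \emph{certificate}, which consists of an estimate $\hat\Phi_m$ and positive definite matrices $\Gamma_m(q)$. The certificate is \emph{valid at $q$} if
\[
|y^\top\theta(q;\hat\Phi_m-\Phi^*)|\le\|y\|_{\Gamma_m(q)}\qquad\text{for all }y\in\mathcal Y.
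\]
Certificate $0$ consists of the initial pilot and $\Gamma_0=(\eta^2/M)I$. In epoch $m$ we pool the earlier certificates:
\begin{equation}\label{eq:pool}
W_m(q)=M\Big(\sum_{j<m}\Gamma_j(q)^{-1}\Big)^{-1},\qquad
\hat v_{m,i}(q)=\frac1M\varphi_i^\top W_m(q)\sum_{j<m}\Gamma_j(q)^{-1}\theta(q;\hat\Phi_j).
\end{equation}

\paragraph{Choosing the assortment.}
Fix a user $q$ and omit it from the notation. Let $\hat R=\max_{S\in\mathcal S}R(S,\hat v_1)$. An assortment is \emph{admissible} if all its items satisfy $r_i\ge\hat R-\eta$. Define
\[
\gamma_i=\min\{1,|r_i-\hat R|+\eta\},\qquad
\Lambda(\rho,u)=\sum_{i=1}^N\gamma_i\pi_i(\rho,u)\varphi_i\varphi_i^\top .
\]
Admissibility and the weights $\gamma_i$ do not change between epochs. In epoch $m$ we draw the assortment from a distribution $\rho_m=\rho_m(q)$ on admissible assortments that maximizes
\begin{equation}\label{eq:objective}
R(\rho,\hat v_m)+\beta_m\tr\big(W_m\Lambda(\rho,\hat v_m)^\alpha\big)
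\end{equation}
to within $\nu/\beta_m$. The exponent $\alpha$ is slightly smaller than one.

\paragraph{Updating the estimate.}
Index the items offered in epoch $m$ by $a=(t,i)$, with $i\in S_t$. Write $\hat\pi_{it}=\pi_i(S_t,\hat v_m(q_t))$ and set
\[
X_a=p_iq_t^\top,\qquad x_a=X_a^\parallel,\qquad g_a=\gamma_i(q_t)\hat\pi_{it},\qquad
z_a=\hat v_{m,i}(q_t)+\frac{y_{it}}{\hat\pi_{it}}-\frac{y_{0t}}{\hat\pi_{0t}}.
\]
With the pilots of epoch $m$, we run a weighted ridge regression on $\mathcal T$:
\begin{equation}\label{eq:ridge}
H=s^{-2}I+\sum_ag_ax_a\otimes x_a,\qquad
\hat\Phi_m=\Phi^\circ+H^{-1}\sum_ag_a\big(z_a-\ip{X_a}{\Phi^\circ}\big)x_a .
\end{equation}
Let $\iota$ be the inclusion of $\mathcal T_1=\{\hat UY:Y\in\R^{r\times d_1}\}$ into $\mathcal T$, and define
\begin{gather*}
Q_1=\iota(\iota^*H\iota)^{-1}\iota^*,\qquad Q_2=H^{-1}-Q_1,\\
\mathcal Lx=\sum_ag_a\ip x{H^{-1}x_a}X_a,\qquad
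\omega^2=L+\eta^2\sum_{a=(t,i)}g_a\|\varphi_i\|_{W_m(q_t)}^2 .
\end{gather*}
For $X=pq^\top$ and $x=X^\parallel$, the squared width is the following quadratic form in $p$:
\begin{equation}\label{eq:width}
w(p,q)^2=c_2\Big(\omega^2\ip x{(\ell_1Q_1+\ell_2Q_2)x}+\ell_2\sn{X-\mathcal Lx}^2\Big).
\end{equation}
In Version I, $\Gamma_m(q)$ is diagonal with entries $w(p_i,q)^2+1/T$. In Version II it is defined by $\|y\|^2_{\Gamma_m(q)}=w(2\sqrt{d_2}\,y,q)^2+\|y\|^2/T$.

\begin{algorithm}[h]
\caption{ECC - Explore, Complete, Certify}
\begin{algorithmic}[1]
\State Observe $n_0$ users and normalize the features by \eqref{eq:white}.
\State Collect $3M+1$ pilots and form certificate $0$.
\For{$m=1,\dots,M$ (stopping at time $T$)}
\For{each of the next $n_m$ users}
\State Observe $q_t$, and compute $W_m(q_t)$ and $\hat v_m(q_t)$ by \eqref{eq:pool}.
\State Solve \eqref{eq:objective}, offer $S_t\sim\rho_m(q_t)$, and record the choice.
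\EndFor
\State Compute $\Phi^\circ$ from the three pilots of epoch $m$ by \eqref{eq:complete}.
\State Form certificate $m$ by \eqref{eq:ridge} and \eqref{eq:width}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rmk}[Computation]\label{rmk:comp}
The objective \eqref{eq:objective} is a concave function of $\pi=\pi(\rho,\hat v_m)$. As in \cite{DGT}, the attainable $\pi$ are the probability vectors on the admissible items and $0$ such that
\[
\pi_ie^{-\hat v_{m,i}}\le\pi_0\ \text{ for all }i,\qquad \sum_i\pi_ie^{-\hat v_{m,i}}\le K\pi_0 .
\]
To recover $\rho$, write $(\pi_ie^{-\hat v_{m,i}}/\pi_0)_i$ as a convex combination $\sum_S\lambda_S\one_S$ of at most $N+1$ indicator vectors with $|S|\le K$. Then take $\rho(S)=\lambda_S\pi_0/\pi_0(S,\hat v_m)$. Each round therefore requires one convex program in $N$ variables, solved to inverse-polynomial accuracy. Treating SVDs and logistic MLEs as exact operations, ECC runs in time polynomial in $N$, $d$ and $T$.
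\end{rmk}

\section{Theory}

We state the assumptions, then the accuracy of the completed block (Proposition~\ref{prop:complete}) and the validity of the certificates (Lemma~\ref{lem:valid}). The regret bound (Theorem~\ref{thm:upper}) and the lower bound (Theorem~\ref{thm:lower}) follow.

\subsection{Assumptions}

\begin{assm}[User features]\label{as:user}
The $q_t$ are i.i.d.\ from an unknown distribution with $\Sigma_q=\E q_tq_t^\top\succ0$ and $\|\Sigma_q^{-1/2}q_t\|\le S_v$ almost surely.
\end{assm}

\begin{assm}[Item features]\label{as:item}
The matrix $\Sigma_p=N^{-1}\sum_ip_ip_i^\top$ is positive definite.
\end{assm}

\begin{assm}[Choice probabilities]\label{as:kappa}
Almost surely, $e^{v_i(q_t)}/(1+e^{v_i(q_t)})^2\ge\kappa>0$ for all $i\in[N]$.
\end{assm}

These follow from Assumptions 1--3 of \cite{LSL}. In particular, Assumption~\ref{as:kappa} concerns only single-item assortments at the true parameter, so $\kappa$ does not depend on $K$. We need no initial estimate of $\Phi^*$.

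Let $\sigma>0$ and $\nu\le1/2$ be numbers such that
\[
\sigma\le\sigma_r\big(\Sigma_p^{1/2}\Phi^*\Sigma_q^{1/2}\big),\qquad
\min\{R^*(q_t),1-R^*(q_t)\}\le\nu\quad\text{almost surely},
\]
where $\sigma_r(\cdot)$ is the $r$-th singular value. The choice $\nu=1/2$ is always allowed. The squared singular values of $\Sigma_p^{1/2}\Phi^*\Sigma_q^{1/2}$ sum to the mean squared utility. Thus $\sigma$ is of order $r^{-1/2}$ when utilities are of order one and the $r$ factors have comparable strength. The policy is given $r,S_v,\kappa,\sigma,\nu$ and $T\ge2$.

\subsection{Main Results}\label{sec:main}

The regret bound involves three quantities:
\[
k=\ell_1rd_1+\ell_2rd_2,\qquad
\chi=\frac{\sqrt{\ell_2rd_1d_2}}{\kappa\sigma},\qquad
T_*=\frac{\ell_2d_2S_v^2}{\kappa}\Big(k+d_1d_2+\frac{K^2}{\kappa^2}\Big)+\frac{d^3}{\kappa\sigma^2}.
\]
The tuning parameters are
\begin{gather*}
L=\lceil20\log_2(N'T)\rceil,\qquad \delta=2^{-L},\qquad \alpha=1-1/L,\qquad \tau=(2^{1/L}-1)/40,\\
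a_m=(1+\tau)^{2(m-1)},\qquad n_m=\lceil a_m\rceil,\qquad \beta_m=\sqrt{\nu a_m/(k+\chi)}\qquad(m\ge1),\\
n_0=\big\lceil\sqrt{\nu\chi T}+c_3L^5T_*\big\rceil,\qquad s^2=\frac{c_1L}{\kappa n_0},\qquad
\mu=8d_2S_v^2,\qquad \eta^2=M\ell_2\mu s^2 .
\end{gather*}
Here $M$ is the least integer with $n_1+\dots+n_M\ge T$. The universal constants $c_1,c_2,c_3$ are chosen sufficiently large, in that order.

Proposition~\ref{prop:complete} and Lemma~\ref{lem:valid} suppose that Assumptions~\ref{as:user}--\ref{as:kappa} hold and that $T_0<T$. They use the coordinates \eqref{eq:white} and are conditional on any $\hat\Sigma_q$ with $\Sigma_q/2\preceq\hat\Sigma_q\preceq2\Sigma_q$. For the pilots of one epoch, let $E_j=\tilde\Phi_j-\Phi^*$ and $\mathcal P=\{\max_{j\le2}\|E_j\|\le s\sqrt d\}$.

\begin{prop}[Accuracy of the Completed Block]\label{prop:complete}
\textup{(a)} Fix $\tilde\Phi_0$ with $\|E_0\|\le s\sqrt d$, and fix a linear space $\mathcal Z$ of matrices of dimension at most $j$. With probability at least $1-4jd_1d_2\delta$ over $\tilde\Phi_1,\tilde\Phi_2$,
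\[
|\ip Y{(\Phi^\circ-\Phi^*)^\perp}|\le4\sqrt j\,\sn Y\qquad\text{for all }Y\in\mathcal Z.
\]
\textup{(b)} For fixed vectors $p$ and $q$, we have $\E\big[\one_{\mathcal P}\sn{pq^\top}^2\big]\le Cs^4r\|p\|^2\|q\|^2/\sigma^2$.
\end{prop}

For the analysis, we let all $M$ epochs run to completion. We also draw a \emph{test user} from the user distribution, independently of the run.

\begin{lem}[Validity of the Certificates]\label{lem:valid}
Let $\mathcal E$ be the event that certificates $0,\dots,M$ are valid at the test user and at every user of the optimistic stage. Then $\Pb(\mathcal E^c)\le CT^{-17}$.
\end{lem}

\begin{thm}[Regret Bound of ECC]\label{thm:upper}
Under Assumptions~\ref{as:user}--\ref{as:kappa}, both versions of ECC satisfy
\[
\mathcal R_T\le CL^5\sqrt{\nu(k+\chi)T}+CL^7T_* .
\]
In Version I, $L=O(\log(NT))$ and
\[
k+\chi=r(d_1+d_2)+\frac{\sqrt{rd_1d_2}}{\kappa\sigma}.
\]
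In Version II, $L=O(\log(d_2T))$ and
\[
k+\chi=r^2d_1+rd_2^2+\frac{d_2\sqrt{rd_1}}{\kappa\sigma}.
\]
\end{thm}

The arithmetic--geometric mean inequality gives $\chi\le k/(2\kappa\sigma\sqrt r)$. Hence the leading term is $\tilde O(\sqrt{kT})$ whenever $\kappa\sigma\sqrt r$ is bounded below. This covers the convention of \cite{LSL}, whose rate treats $\kappa$, $\sigma_r(\Phi^*)$ and $\lambda_{\min}(\Sigma_q\otimes\Sigma_p)$ as constants.

In that regime, Version I replaces the factor $r(d_1+d_2)$ by its square root. Version II improves it by a factor of at least $\sqrt r$ for every $N$, and by a factor of order $\sqrt{d_1}$ when $rd_1\ge d_2^2$. The leading term does not grow with $K$. If all revenues are equal, then $1-R^*(q)\le1/(K\kappa)$, so we may take $\nu=\min\{1/2,1/(K\kappa)\}$.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $1\le r\le\min\{d_1,d_2\}/4$ and $K\ge1$. Take $k$ from either version, and let $T\ge k$. There are a catalog with unit revenues and a user distribution such that every policy satisfies
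\[
\mathcal R_T\ge c\sqrt{kT}/K
\]
for some $\Phi^*$ of rank $r$. The instances satisfy Assumptions~\ref{as:user}--\ref{as:kappa} with $S_v^2=2d_1$, $\kappa=1/60$ and $\sigma=1/(2\sqrt r)$. For $k=r(d_1+d_2)$, the catalog has $N\le4Kd_2^2$ items.
\end{thm}

On these instances $\chi\le60k$, so the two theorems give the following.

\begin{cor}[Minimax Regret]
Fix $K$, and consider all instances with $r,S_v,\kappa,\sigma$ as in Theorem~\ref{thm:lower}. Once $T$ exceeds a polynomial in $d$, the minimax regret is $\tilde\Theta(\sqrt{r(d_1+d_2)T})$ over catalogs with $N\le4Kd^{b}$, for any fixed $b\ge2$. Over all finite catalogs it is $\tilde\Theta((r\sqrt{d_1}+\sqrt r\,d_2)\sqrt T)$.
\end{cor}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

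\section{Future Directions}

Our bounds match for well-conditioned instances, fixed capacity and long horizons. We do not determine the optimal dependence on $K$, or whether the term $\chi$ is necessary when $\kappa\sigma\sqrt r$ is small. The additive term is large: in Version I, under the conditions of Corollary 1, $T_*$ is of order $d_1^2d_2^2+rd^3$. We have not optimized this term or the powers of $L$, and we have not tested the policy numerically.

\section{Technical Proofs}

\subsection{Proof Sketch and Preliminaries}

The proof of Theorem~\ref{thm:upper} has three steps. Proposition~\ref{prop:complete} and Lemma~\ref{lem:valid} show that the certificates are valid. Lemma~\ref{lem:average} shows that certificate $m$ is narrow on average under $\rho_m$. Lemma~\ref{lem:recursion} compares $\rho_m$ with the equal mixture of $\rho_m$ and $\rho_{m+1}$. This gives a recursion that bounds the bonuses, and hence the regret, by those average widths.

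We use the following results.
\begin{enumerate}
\item[(F1)] \emph{Matrix Chernoff bound} \cite[Theorem 1.1]{Tropp}. Let $G$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $a$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\E G$. Then $\Pb(\lambda_{\min}(G)\le\lambda_-/2)\le De^{-\lambda_-/(8a)}$ and $\Pb(\lambda_{\max}(G)\ge2\lambda_+)\le De^{-\lambda_+/(3a)}$.

\item[(F2)] \emph{Logistic MLE} \cite[Theorem 1]{JJMN}. Consider logistic regression with fixed design $x_1,\dots,x_n\in\R^D$ and Fisher information $\mathcal I$ at the true parameter $\vartheta^*$. Let $\delta'\le1/e$, and suppose that $\max_t\|x_t\|^2_{\mathcal I^{-1}}\le1/(D+\log(6(2+n)/\delta'))$. For each fixed $y$, with probability at least $1-\delta'$, the MLE satisfies
\[
|y^\top(\hat\vartheta-\vartheta^*)|\le3.5\|y\|_{\mathcal I^{-1}}\sqrt{\log(2(2+n)/\delta')}.
\]

\item[(F3)] For $0<\alpha<1$, the map $\Lambda\mapsto\Lambda^\alpha$ is operator monotone and operator concave on positive semidefinite matrices \cite[Chapter V]{Bhatia}.
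\end{enumerate}

The definitions give $c/L\le\tau\le1/(40L)$, $M\le CL^2$ and $\sum_{m=1}^Mn_m\le3T$. Therefore
\begin{equation}\label{eq:T0}
T_0\le CL^2\sqrt{\nu\chi T}+CL^7T_* .
\end{equation}
This proves Theorem~\ref{thm:upper} if $T_0\ge T$. Assume from now on that $T_0<T$. Then $T$ exceeds each of $M$, $d$, $d_1d_2$, $S_v^2$ and $2K/\kappa$. The choice of $n_0$ gives $\eta^2\le C/(c_3L^2(k+K^2/\kappa^2))$ and $s^2d^3\le C\sigma^2/c_3$, with $C$ independent of $c_3$. For large $c_3$, it follows that
\begin{equation}\label{eq:small}
\eta\le\min\Big\{\frac\tau{10},\frac\kappa{4K}\Big\},\qquad Mk\eta^2\le\frac C{c_3},\qquad sd^{3/2}\le\frac\sigma{16}.
\end{equation}

By (F1), $\Sigma_q/2\preceq\hat\Sigma_q\preceq2\Sigma_q$ with probability at least $1-1/T$. The complement contributes at most one to the regret, so we condition on such a $\hat\Sigma_q$. We also have $\Sigma_\xi\succeq\Sigma_p/2$ and $\Sigma_\xi\succeq\Sigma_{\xi'}/2$. In the coordinates \eqref{eq:white}, therefore,
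\[
\sum_i\xi_ip_ip_i^\top=I,\quad \|p_i\|^2\le4d_2,\quad \tfrac12I\preceq\E qq^\top\preceq2I,\quad
\|q\|^2\le2S_v^2,\quad \sigma_r(\Phi^*)\ge\frac\sigma2 .
\]
In particular, $\|p_iq^\top\|_F^2\le\mu$ and $\|\varphi_i\|\le1$. The pilots are independent under this conditioning.

\begin{lem}[Pilot Error]\label{lem:pilot}
The error $E$ of a pilot satisfies $\Pb(|\ip YE|>s\|Y\|_F)\le\delta$ for each fixed $Y$. It also satisfies $\Pb(\|E\|>s\sqrt d)\le\delta$.
\end{lem}
\begin{proof}
By (F1) and Assumption~\ref{as:kappa}, the Fisher information is at least $(\kappa n_0/4)I$ with probability at least $1-\delta/2$. Condition on such a design. Each design vector has squared $\mathcal I^{-1}$-norm at most $4\mu/(\kappa n_0)\le32/(c_3L^5d_1d_2)$. So (F2) applies for $\delta'=\delta/2$ and for $\delta'=9^{-d}\delta/2$.

The first choice gives the first claim. For the second claim, take $1/4$-nets of the two unit spheres, of sizes at most $9^{d_1}$ and $9^{d_2}$. The second choice and a union bound give $\|E\|\le C\sqrt{(L+d)/(\kappa n_0)}\le s\sqrt d$.
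\end{proof}

\begin{lem}[From Fixed Directions to All Directions]\label{lem:basis}
Let $f$ be a random linear functional on a space of dimension $D$. Let $\psi$ be a fixed positive semidefinite quadratic form of rank at most $j$. If $\Pb(f(y)^2>\psi(y))\le\delta'$ for each $y$, then with probability at least $1-D\delta'$ we have $f(y)^2\le j\psi(y)$ for all $y$.
\end{lem}
\begin{proof}
Apply the hypothesis to a basis that diagonalizes $\psi$. Then $f$ vanishes on the null basis vectors. Apply Cauchy--Schwarz to the remaining coordinates, of which there are at most $j$.
\end{proof}

\begin{lem}[Weights]\label{lem:weights}
We have $\nu\ge\kappa/(2K)\ge1/T$. Suppose that $m\le M$ and that certificates $0,\dots,m-1$ are valid at $q$. Then, omitting $q$:
\begin{enumerate}
\item[\textup{(a)}] $|\hat v_{m,i}-v_i|\le\|\varphi_i\|_{W_m}\le\eta$ for all $i$.
\item[\textup{(b)}] Some optimal assortment $S^*$ is admissible, and $|r_i-R^*|\le\gamma_i$ for all $i$.
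\item[\textup{(c)}] For admissible $S$,
\[
\sum_i\gamma_i\pi_i(S,v)\le2\min\{\nu,\pi_0(S,v)\},\qquad
\sum_i\gamma_i\pi_i(S,\hat v_m)\le3\min\{\nu,\pi_0(S,\hat v_m)\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Assumption~\ref{as:kappa} gives $e^{v_i}\le1/\kappa$, so $\pi_0(S,v)\ge\kappa/(2K)$ for every $S\in\mathcal S$. Hence $1-R^*\ge\kappa/(2K)$. Offering one item of unit revenue shows that $R^*\ge\kappa$. This proves the bound on $\nu$.

(a) The vectors $y_j=\Gamma_j^{-1}W_m\varphi_i/M$ lie in $\mathcal Y$, and $\sum_{j<m}\|y_j\|_{\Gamma_j}^2=\|\varphi_i\|_{W_m}^2/M$. Validity and Cauchy--Schwarz give $|\hat v_{m,i}-v_i|\le\sum_{j<m}\|y_j\|_{\Gamma_j}\le\|\varphi_i\|_{W_m}$. Finally, $W_m\preceq W_1=\eta^2I$.

(b) Since $\partial R(S,u)/\partial u_i=\pi_i(S,u)(r_i-R(S,u))$, the revenue is $1$-Lipschitz in the maximum norm. Thus $|\hat R-R^*|\le\eta$. An optimal assortment contains no item with $r_i<R^*$, because removing that item would increase the revenue. Both claims follow.

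(c) The set $\{i\in S:r_i>R^*\}$ has revenue at most $R^*$. Rearranging this inequality gives $\sum_{i\in S}e^{v_i}(r_i-R^*)_+\le R^*$. Hence
\[
\sum_i\pi_i(S,v)(r_i-R^*)_+\le\min\{\pi_0(S,v)R^*,1-R^*\}\le\min\{\nu,\pi_0(S,v)\}.
\]
Items of an admissible assortment have $\gamma_i\le(r_i-R^*)_++2\eta$, and $2\eta\le\kappa/(2K)\le\min\{\nu,\pi_0(S,v)\}$. This gives the first bound. Replacing $v$ by $\hat v_m$ changes $\pi_0$ by a factor in $[e^{-\eta},e^\eta]$ and each $\pi_i$ by a factor in $[e^{-2\eta},e^{2\eta}]$. This gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:complete}}

Extend $\hat U$ and $\hat V$ to orthonormal bases. Let $\Theta_{11},\Theta_{12},\Theta_{21},\Theta_{22}$ be the blocks of $\Phi^*$ in these bases, where $\Theta_{11}$ is $r\times r$. The matrix $\tilde\Phi_0$ is block diagonal in the same bases. So $\Theta_{12}$, $\Theta_{21}$ and $\Theta_{11}-\hat D$ are blocks of $-E_0$, and their norms are at most $s\sqrt d\le\sigma/16$. By Weyl's inequality, $\|\hat D^{-1}\|$ and $\|\Theta_{11}^{-1}\|$ are at most $4/\sigma$.

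\emph{Part (a).} Since $\Phi^*$ has rank $r$, we have $\Theta_{22}=\Theta_{21}\Theta_{11}^{-1}\Theta_{12}$. Thus $\Xi=(\Phi^*A\Phi^*-\Phi^*)^\perp$ satisfies
\[
\|\Xi\|_F=\|\Theta_{21}\hat D^{-1}(\Theta_{11}-\hat D)\Theta_{11}^{-1}\Theta_{12}\|_F
\le\frac{4s^3d^{3/2}}\sigma\|A\|_F\le s^2\|A\|_F .
\]
Hence $|\ip Y\Xi|\le\sn Y$ for every $Y$. The identity
\[
\tilde\Phi_1A\tilde\Phi_2-\Phi^*A\Phi^*=E_1A\tilde\Phi_2+\tilde\Phi_1AE_2-E_1AE_2
\]
gives
\[
\ip Y{(\Phi^\circ-\Phi^*)^\perp}
=\ip{Y^\perp F_2^\top}{E_1}+\ip{F_1^\top Y^\perp}{E_2}-\ip{Y^\perp E_2^\top A^\top}{E_1}+\ip Y\Xi .
\]
Fix $Y$. Given $\tilde\Phi_2$, Lemma~\ref{lem:pilot} bounds the absolute value of the first term by $s\|Y^\perp F_2^\top\|_F$, except with probability $\delta$. Given $\tilde\Phi_1$, it likewise bounds the second by $s\|F_1^\top Y^\perp\|_F$.

For the third term, apply Lemma~\ref{lem:pilot} to $E_2$ for each of the $d_1d_2$ entries of $Y^\perp E_2^\top A^\top$. Then apply it to $E_1$, given $E_2$. Except with probability $(d_1d_2+1)\delta$, the absolute value of this term is at most
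\[
s\|Y^\perp E_2^\top A^\top\|_F\le s^2\|A\|_F\|Y^\perp\|_F .
\]
Now apply Lemma~\ref{lem:basis} on $\mathcal Z$ to each term separately, conditioning on $\tilde\Phi_2$ for the first and on $\tilde\Phi_1$ for the second. Each of the three terms is then at most $\sqrt j\sn Y$ in absolute value on all of $\mathcal Z$. The total failure probability is at most $j(d_1d_2+3)\delta$.

\emph{Part (b).} By \eqref{eq:semi},
\begin{equation}\label{eq:pq}
\sn{pq^\top}^2\le s^2\|p\|^2\|F_2q\|^2+s^2\|q\|^2\|F_1^\top p\|^2+s^4\|A\|_F^2\|p\|^2\|q\|^2 .
\end{equation}
Work on $\mathcal P$, where $\|A\|_F^2\le16r/\sigma^2$. Let $\Pi_U$ and $\Pi_V$ be the projectors onto the column and row spaces of $\Phi^*$. From $(I-\Pi_U)\hat U=(I-\Pi_U)E_0\hat V\hat D^{-1}$ we obtain $\|\hat U\hat U^\top-\Pi_U\|\le4s\sqrt d/\sigma$. The same bound holds for $\hat V$. Since $\hat U^\top\tilde\Phi_0P_V=0$,
\[
\|F_2q\|\le\frac4\sigma\|\hat U\hat U^\top(E_2-E_0)P_Vq\|
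\le\frac4\sigma\Big(\|\Pi_U(E_2-E_0)(I-\Pi_V)q\|+\frac{16s^2d}\sigma\|q\|\Big).
\]
Here $16s^2d/\sigma\le s$ by \eqref{eq:small}. For fixed unit vectors $u,u'$, Lemma~\ref{lem:pilot} gives $\E[\one_{\mathcal P}(u^\top E_ju')^2]\le s^2(1+\delta d)\le2s^2$. Summing over an orthonormal basis of the range of $\Pi_U$ yields
\[
\E[\one_{\mathcal P}\|F_2q\|^2]\le Crs^2\|q\|^2/\sigma^2 .
\]
The transposed argument gives $\E[\one_{\mathcal P}\|F_1^\top p\|^2]\le Crs^2\|p\|^2/\sigma^2$. Substituting into \eqref{eq:pq} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:valid}}

Condition on the features of the at most $3T+1$ users in the statement. For certificate $0$, apply Lemma~\ref{lem:pilot} to the matrices $p_iq^\top$ in Version I, and to $e_jq^\top$, $j\in[d_2]$, in Version II. Since $\Gamma_0=\ell_2\mu s^2I$, this certificate is valid at a given $q$ except with probability $N'\delta$.

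For epoch $m$, condition further on the initial pilot, on the earlier epochs and their pilots, on the assortments of epoch $m$, and on its pilot $\tilde\Phi_0$. Suppose that the earlier certificates are valid at all the users and that $\|E_0\|\le s\sqrt d$. The quantities $g_a,H,Q_1,Q_2,\mathcal L,\omega$ are now fixed. The policy is not updated within an epoch, so the choices are independent and follow the MNL model. The pilots $\tilde\Phi_1,\tilde\Phi_2$ keep their original distribution.

Let $v_a=\ip{X_a}{\Phi^*}$ and $\zeta=s^{-2}E_1^\parallel+\sum_ag_a(z_a-v_a)x_a$. Substitute
\[
z_a-\ip{X_a}{\Phi^\circ}=(z_a-v_a)-\ip{x_a}{E_1^\parallel}-\ip{X_a}{(\Phi^\circ-\Phi^*)^\perp}
\]
into \eqref{eq:ridge}. For every $X$, with $x=X^\parallel$, we get
\begin{equation}\label{eq:error}
\ip X{\hat\Phi_m-\Phi^*}=\ip{Q_1x}\zeta+\ip{Q_2x}\zeta+\ip{X-\mathcal Lx}{(\Phi^\circ-\Phi^*)^\perp}.
\end{equation}

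We claim that, for each fixed $y\in\mathcal T$,
\begin{equation}\label{eq:score}
\Pb\big(|\ip y\zeta|>C\omega\|y\|_H\big)\le3\delta .
\end{equation}
Put $u_a=\ip y{x_a}$. Since $\|y\|_F\le s\|y\|_H$, we have $|u_a|\le\eta\|y\|_H$. Also $\sum_ag_au_a^2\le\|y\|_H^2$. We bound three contributions to $\ip y\zeta$.

\emph{Ridge term.} Lemma~\ref{lem:pilot} gives $s^{-2}|\ip y{E_1}|\le\|y\|_H$, except with probability $\delta$.

\emph{Bias.} For $a=(t,i)$, let $\varepsilon_a=v_a-\hat v_{m,i}(q_t)$, and write $\pi_{it}$ for the true choice probabilities. Then
\[
\E z_a-v_a=\frac{\pi_{0t}}{\hat\pi_{0t}}(e^{\varepsilon_a}-1)-\varepsilon_a .
\]
Both $\pi_{0t}/\hat\pi_{0t}$ and $(e^{\varepsilon_a}-1)/\varepsilon_a$ lie in $[e^{-\eta},e^\eta]$. So $|\E z_a-v_a|\le3\eta\|\varphi_i\|_{W_m(q_t)}$ by Lemma~\ref{lem:weights}(a). By Cauchy--Schwarz, the total bias is at most $3\omega\|y\|_H$.

\emph{Noise.} Round $t$ contributes the centered version of $\sum_{i\in S_t}g_{ti}u_{ti}(y_{it}/\hat\pi_{it}-y_{0t}/\hat\pi_{0t})$. This variable equals $\gamma_iu_{ti}$ if item $i$ is bought, and $-\sum_ig_{ti}u_{ti}/\hat\pi_{0t}$ if nothing is bought. Lemma~\ref{lem:weights}(c) gives $\sum_ig_{ti}\le3\hat\pi_{0t}$. The variable is therefore bounded by $3\eta\|y\|_H$, and its second moment is
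\[
\sum_i\pi_{it}\gamma_i^2u_{ti}^2+\frac{\pi_{0t}}{\hat\pi_{0t}^2}\Big(\sum_ig_{ti}u_{ti}\Big)^2\le8\sum_ig_{ti}u_{ti}^2 .
\]
By Bernstein's inequality, the centered sum is at most $C(\sqrt L+\eta L)\|y\|_H$ in absolute value, except with probability $2\delta$. Since $\eta L\le1$, this proves \eqref{eq:score}.

The operator $H^{1/2}Q_1H^{1/2}$ is the orthogonal projector onto $H^{1/2}\mathcal T_1$, and $H^{1/2}Q_2H^{1/2}$ is the complementary projector. Hence
\begin{equation}\label{eq:Q}
\|Q_jx\|_H^2=\ip x{Q_jx},\qquad \tr(Q_1H)=rd_1,\qquad \tr(Q_2H)=r(d_2-r).
\end{equation}

Fix a user $q$. In Version I, take $X=p_iq^\top$ for each $i$. Apply \eqref{eq:score} to $Q_1x$ and $Q_2x$, and apply Proposition~\ref{prop:complete}(a) to the span of $X-\mathcal Lx$.

In Version II, let $X=pq^\top$ with $p$ ranging over $\R^{d_2}$. The form $p\mapsto\ip x{Q_1x}$ depends only on $\hat U^\top p$, so its rank is at most $r=\ell_1$. The form $p\mapsto\ip x{Q_2x}$ has rank at most $d_2=\ell_2$. Apply \eqref{eq:score} and Lemma~\ref{lem:basis} to the first two terms of \eqref{eq:error}. Apply Proposition~\ref{prop:complete}(a) to the space of all $X-\mathcal Lx$, which has dimension at most $d_2$.

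In both versions, for large $c_2$, we obtain $|p^\top(\hat\Phi_m-\Phi^*)q|\le w(p,q)$ for all required $p$, except with probability $10N'd_1d_2\delta$. This is validity at $q$. A union bound over users and epochs, including the events $\|E_0\|>s\sqrt d$, gives $\Pb(\mathcal E^c)\le CMTN'd_1d_2\delta\le CT^{-17}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

All functions of a user are evaluated at the test user unless stated otherwise. For a distribution $\rho$ on admissible assortments, put
\[
\Delta(\rho)=R^*-R(\rho,v),\qquad b(\rho;W)=\tr\big(W\Lambda(\rho,v)^\alpha\big).
\]
Write
\[
\Delta_m=\Delta(\rho_m),\qquad b_m=b(\rho_m;W_m),\qquad b_m^+=b(\rho_m;W_{m+1}),\qquad B_m=\beta_mb_m .
\]
Thus $b_m$ and $b_m^+$ measure the uncertainty under $\rho_m$ before and after certificate $m$ is added. The expected regret of one round in epoch $m$ is $\E\Delta_m$. A bar denotes expectation restricted to $\mathcal E$; for example, $\bar b_m=\E[\one_{\mathcal E}b_m]$.

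Every matrix $\Lambda=\Lambda(\rho,u)$ has trace at most one. Considering separately its eigenvalues above and below $\delta=2^{-L}$ gives
\begin{equation}\label{eq:power}
\Lambda\preceq\Lambda^\alpha\preceq2\Lambda+2\delta I .
\end{equation}
Since $W_{m+1}\preceq W_m\preceq\eta^2I$, we always have $0\le b_m^+\le b_m\le1$.

\begin{lem}[Average Width]\label{lem:average}
For $m\le M$, we have $\bar b_m^+\le CM\big(L^2(k+\chi)/n_m+k\eta^2\bar b_m\big)$, with $C$ independent of $c_3$.
\end{lem}

\begin{lem}[One-Step Bound]\label{lem:recursion}
Define
\[
\lambda_m=\frac{9\nu}{\tau\beta_m},\qquad \epsilon_m=40\tau\beta_mb_m^++3\lambda_m,\qquad
Z_m=(1-30\tau)B_m-\Delta_m+\epsilon_m .
\]
On $\mathcal E$, we have $\Delta_m\le2B_m+2\lambda_m$ and $Z_m\ge0$ for $m\le M$. For $m<M$, we also have
\[
Z_{m+1}+26\tau B_{m+1}\le Z_m+2\epsilon_{m+1}.
\]
\end{lem}

We first deduce the theorem. Note that $(k+\chi)\beta_m/n_m\le\nu/\beta_m$. By Lemma~\ref{lem:average} and \eqref{eq:small}, for large $c_3$,
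\[
\bar\epsilon_m\le\tau\bar B_m+u_m,\qquad\text{where } u_m=CL^3\nu/\beta_m .
\]
Lemma~\ref{lem:recursion} then gives
\[
0\le\bar Z_m\le2\bar B_m+u_m,\qquad \bar Z_m+24\tau\bar B_m\le\bar Z_{m-1}+2u_m\quad(m\ge2).
\]
Multiply the last inequality by $a_m$ and sum over $m=2,\dots,M$. Since $a_1=1$ and $a_{m+1}\le(1+3\tau)a_m$,
\[
24\tau\sum_{m=2}^Ma_m\bar B_m\le2\bar Z_1+3\tau\sum_{m=2}^Ma_m\bar Z_m+2\sum_{m=2}^Ma_mu_m .
\]
Substitute $\bar Z_m\le2\bar B_m+u_m$ and use $B_1\le1$. This yields
\[
\sum_{m=1}^Ma_m\bar B_m\le\frac C\tau\Big(1+\sum_{m=1}^Ma_mu_m\Big).
\]
By Cauchy--Schwarz,
\[
\sum_{m=1}^M\frac{a_m\nu}{\beta_m}=\sqrt{\nu(k+\chi)}\sum_{m=1}^M\sqrt{a_m}\le\sqrt{3\nu(k+\chi)MT}\le CL\sqrt{\nu(k+\chi)T}.
\]
Since $n_m\le2a_m$, the regret of the optimistic stage is at most
\[
4\sum_{m=1}^Ma_m(\bar B_m+\lambda_m)+3T\,\Pb(\mathcal E^c)\le CL^5\sqrt{\nu(k+\chi)T}+CL .
\]
Adding \eqref{eq:T0} proves Theorem~\ref{thm:upper}. \qed

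\subsubsection{Proof of Lemma~\ref{lem:average}}

Draw $S\sim\rho_m(q)$ for the test user $q$. Put $g_i=\gamma_i\pi_i(S,\hat v_m)$, $X_i=p_iq^\top$ and $x_i=X_i^\parallel$. Given certificates $0,\dots,m-1$, the pair $(q,S)$ and the pairs $(q_t,S_t)$ of epoch $m$ are i.i.d. These pairs and their weights are independent of the three pilots of epoch $m$.

Let $G$ be the conditional mean of $\sum_ig_ix_i\otimes x_i$, given those certificates and $\tilde\Phi_0$. Conjugate $H$ by $(s^{-2}I+n_mG)^{-1/2}$. Each round then contributes an operator of norm at most $s^2\mu\le\eta^2$. The ridge term can be split into deterministic pieces with the same bound. By (F1), $n_mG\preceq2H$ except with probability $d_1d_2e^{-1/(8\eta^2)}\le1/T$.

Let $\mathcal G=\mathcal P\cap\{n_mG\preceq2H\}$. This event does not involve the test user, and $\Pb(\mathcal G^c)\le C/T$.

Let $\E'$ average over $(q,S)$ only. On $\mathcal G$, every positive semidefinite operator $Q$ computed from the run satisfies
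\begin{equation}\label{eq:transfer}
\E'\sum_ig_i\ip{x_i}{Qx_i}=\tr(QG)\le2\tr(QH)/n_m .
\end{equation}
For $Q=\ell_1Q_1+\ell_2Q_2$, the right side is at most $2k/n_m$ by \eqref{eq:Q}.

Next, $\sn\cdot^2$ is a sum of squares of linear functionals. For one such functional $f$, we have $f(\mathcal Lx)=\ip x{H^{-1}y_f}$, where $y_f=\sum_ag_af(X_a)x_a$. Cauchy--Schwarz gives $\|y_f\|_{H^{-1}}^2\le\sum_ag_af(X_a)^2$. Apply \eqref{eq:transfer} to $Q=H^{-1}y_f\otimes H^{-1}y_f$ and sum over $f$. This gives
\[
\E'\sum_ig_i\sn{\mathcal Lx_i}^2\le\frac2{n_m}\sum_ag_a\sn{X_a}^2\qquad\text{on }\mathcal G .
\]
Insert these bounds into \eqref{eq:width}. Each round has the same distribution as the test pair, so
\begin{equation}\label{eq:avg}
\E\Big[\one_{\mathcal G}\sum_ig_iw(p_i,q)^2\Big]\le\frac{Ck}{n_m}\E\omega^2+C\ell_2\,\E\Big[\one_{\mathcal P}\sum_ig_i\sn{X_i}^2\Big].
\end{equation}

On $\mathcal E$, the matrices $\Lambda(\rho_m,\hat v_m)$ and $\Lambda(\rho_m,v)$ are within a factor of two of each other. By \eqref{eq:power},
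\[
\E\omega^2=L+\eta^2n_m\E\tr\big(W_m\Lambda(\rho_m,\hat v_m)\big)\le L+\eta^2n_m\big(2\bar b_m+\Pb(\mathcal E^c)\big).
\]
We always have $\sum_ig_i\le1$, and Lemma~\ref{lem:weights} gives $\sum_ig_i\le3\nu$ on $\mathcal E$. Hence
\[
\E\Big[\|q\|^2\sum_ig_i\Big]\le6\nu d_1+2S_v^2\Pb(\mathcal E^c)\le C\nu d_1 .
\]
By independence and Proposition~\ref{prop:complete}(b), the last term of \eqref{eq:avg} is at most
\[
\frac{C\nu\ell_2s^4rd_1d_2}{\sigma^2}\le\frac{CL^2\nu\chi^2}{n_0^2}\le\frac{CL^2\chi}T .
\]

Finally, $W_{m+1}\preceq M\Gamma_m$ and $\|\varphi_i\|_{\Gamma_m}^2\le w(p_i,q)^2+1/T$. With \eqref{eq:power} and $b_m^+\le1$, these give
\[
\bar b_m^+\le4M\,\E\Big[\one_{\mathcal G}\sum_ig_iw(p_i,q)^2\Big]+\frac{4M}T+2\delta N'+\Pb(\mathcal G^c).
\]
Combining the displays and using $n_m\le3T$ proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:recursion}}

We first compare \eqref{eq:objective} with its value at the true utilities. The definition of $R$ gives the identity
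\[
R(S,\hat v_m)-R(S,v)=\pi_0(S,\hat v_m)\sum_{i\in S}(e^{\hat v_{m,i}}-e^{v_i})\big(r_i-R(S,v)\big).
\]
By Lemma~\ref{lem:weights}, for $i\in S$,
\[
|r_i-R(S,v)|\le\gamma_i+\Delta(S),\qquad
\pi_0(S,\hat v_m)|e^{\hat v_{m,i}}-e^{v_i}|\le2\pi_i(S,v)\|\varphi_i\|_{W_m}.
\]
Average over $S\sim\rho$ and write $b=b(\rho;W_m)$. Cauchy--Schwarz, Lemma~\ref{lem:weights}(c) and \eqref{eq:power} give
\[
|R(\rho,\hat v_m)-R(\rho,v)|\le2\sqrt{2\nu b}+2\eta\Delta(\rho)\le\frac{\tau\beta_mb}2+\frac{4\nu}{\tau\beta_m}+\tau\Delta(\rho).
\]
By (F3), the trace in \eqref{eq:objective} differs from $b$ by at most $(e^{2\eta}-1)b\le\tau b/2$. The near-optimality of $\rho_m$ therefore implies, for every $\rho$,
\begin{equation}\label{eq:opt}
(1-\tau)\beta_mb(\rho;W_m)-(1+\tau)\Delta(\rho)\le(1+\tau)B_m-(1-\tau)\Delta_m+\lambda_m .
\end{equation}
The left side is nonnegative when $\rho$ is the point mass at $S^*$. Hence $\Delta_m\le2B_m+2\lambda_m$.

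Now let $\rho'$ be any distribution on admissible assortments, and let $\rho=(\rho_m+\rho')/2$. Put $h=2^{1-\alpha}-1=40\tau$. Operator monotonicity and operator concavity give, respectively,
\[
2\Lambda(\rho,v)^\alpha\succeq(1+h)\Lambda(\rho_m,v)^\alpha,\qquad
2\Lambda(\rho,v)^\alpha\succeq\Lambda(\rho_m,v)^\alpha+\Lambda(\rho',v)^\alpha .
\]
Take the trace of the first inequality against $W_m-W_{m+1}\succeq0$, and of the second against $W_{m+1}$. Adding the results gives
\[
2b(\rho;W_m)\ge b_m+b(\rho';W_{m+1})+h(b_m-b_m^+).
\]
Insert this into twice \eqref{eq:opt} and rearrange:
\begin{align*}
&(1-\tau)\beta_mb(\rho';W_{m+1})-(1+\tau)\Delta(\rho')\\
&\qquad\le\big(1+3\tau-(1-\tau)h\big)B_m-(1-3\tau)\Delta_m+h\beta_mb_m^++2\lambda_m\ \le\ Z_m .
\end{align*}
The last step uses $(1-\tau)h\ge39\tau$ and $3\tau\Delta_m\le6\tau B_m+\lambda_m$.

Taking $\rho'$ to be the point mass at $S^*$ shows that $Z_m\ge0$. For $m<M$, take $\rho'=\rho_{m+1}$. Since $\beta_{m+1}=(1+\tau)\beta_m$ and $\Delta_{m+1}\le2B_{m+1}+2\lambda_{m+1}$,
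\[
Z_m\ge(1-4\tau)B_{m+1}-\Delta_{m+1}-2\tau\lambda_{m+1}\ge Z_{m+1}+26\tau B_{m+1}-2\epsilon_{m+1}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We apply the standard testing arguments for finite-armed and hypercube bandits \cite[Chapters 15 and 24]{LS} to several user types. We then embed these problems in a matrix with $r$ large singular values. This section uses the original coordinates.

\subsubsection{Independent Problems for Several User Types}

Suppose that $J$ user types each arrive with probability $1/(2J)$. Type $j$ has a parameter $\vartheta_j\in\R^n$. These parameters are independent and uniform on the set given below, and $\mathcal A$ is a set of core features:
\begin{align*}
\text{Case I:}\quad&\mathcal A=\{\pm e_1,\dots,\pm e_n\},&&\vartheta_j\in\{\pm\epsilon e_1,\dots,\pm\epsilon e_n\},&&\ell=1;\\
\text{Case II:}\quad&\mathcal A=\{\pm1\}^n,&&\vartheta_j\in\{\pm\epsilon/n\}^n,&&\ell=n.
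\end{align*}
Assume that $T\ge Jn\ell$, and set $\epsilon^2=Jn\ell/(100T)$. For each $a\in\mathcal A$, the catalog contains at least $K$ items with core feature $a$ and utility $a^\top\vartheta_j$ for type $j$. Every other item has core feature $0$ and a known nonpositive utility for these types. The utilities of all other users do not depend on the $\vartheta_j$. We show that the regret, averaged over the parameters, is at least $c\sqrt{Jn\ell T}/K$.

Fix $j$ and $t$. Let $S$ be the assortment that the policy would offer if user $t$ had type $j$. Let $\hat a\in[-1,1]^n$ be the sum of its core features divided by $K$, and let $Z=\sum_{i\in S}e^{v_i}$. The best assortment has $Z^*=Ke^\epsilon$. Count empty slots as having core feature $0$. Then $Z^*-Z\ge e^{-1}K(\epsilon-\hat a^\top\vartheta_j)$, and the revenue gap is
\begin{equation}\label{eq:gap}
\frac{Z^*-Z}{(1+Z^*)(1+Z)}\ge\frac{\epsilon-\hat a^\top\vartheta_j}{16eK}.
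\end{equation}

If $\|u-u'\|_\infty\le1$, Taylor's formula for the log-partition function gives
\[
\mathrm{KL}\big(\pi(S,u)\,\|\,\pi(S,u')\big)\le\frac{e^2}2\sum_i\pi_i(S,u)(u_i-u_i')^2\le4\sum_i\pi_i(S,u)(u_i-u_i')^2 .
\]
We fix the parameters of the other types and apply the chain rule to the whole history.

In Case II, flipping one coordinate of $\vartheta_j$ gives divergence at most $(T/2J)\cdot16\epsilon^2/n^2=0.08$. By Pinsker's inequality, the two laws are within $1/5$ in total variation.

In Case I, let $\Pb_0$ be the law for $\vartheta_j=0$, and let $\Pb_{l,\pm}$ be the law for $\vartheta_j=\pm\epsilon e_l$. Each item involves at most one coordinate. Hence $\mathrm{KL}(\Pb_0\|\Pb_{l,\pm})\le D_l$ for numbers $D_l$ with $\sum_lD_l\le(T/2J)\cdot4\epsilon^2=n/50$. The total variation between $\Pb_{l,+}$ and $\Pb_{l,-}$ is at most $2\sqrt{D_l/2}$, whose average over $l$ is at most $1/5$.

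In both cases, pair the parameters that differ only in the sign of coordinate $l$. Since $|\hat a_l|\le1$, half the difference of the two means of $\hat a_l$ is at most the total variation. Averaging over $l$ and over the pairs gives $\E[\hat a^\top\vartheta_j]\le\epsilon/5$. By \eqref{eq:gap}, the average regret is at least
\begin{equation}\label{eq:core}
\frac T2\cdot\frac{4\epsilon/5}{16eK}\ge\frac{c\sqrt{Jn\ell T}}K .
\end{equation}

\subsubsection{Two Well-Conditioned Embeddings}

Let $q=e_j$ with probability $1/(2r)$ for $j\le r$, and with probability $1/(2(d_1-r))$ for $j>r$. Then Assumption~\ref{as:user} holds with $S_v^2=2d_1$. Let $F$ be the $r\times r$ Hartley matrix, with entries $\cos(2\pi ij/r)+\sin(2\pi ij/r)$ and columns $f_j$. It satisfies $F^\top F=rI$, and its entries are at most $\sqrt2$ in absolute value.

\emph{First embedding: $J=d_1-r$ and $n=r$.} The catalog contains $\max\{K,d_2\}$ copies of $(a,0)$ for each $a\in\mathcal A$, and one copy of $e_i$ for each $r<i\le d_2$. For $j>r$, set $\Phi^*e_j=(\vartheta_j,0)$. For $j\le r$, set $\Phi^*e_j=(f_j,0)$ in Case I and $\Phi^*e_j=(e_j,0)$ in Case II. Only $r$ rows of $\Phi^*$ are nonzero.

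At least half the items have features $(a,0)$. So the upper left $r\times r$ block of $\Sigma_p$ is at least $I/(2r)$ in Case I and $I/2$ in Case II. In both cases, the first $r$ columns of $\Sigma_p^{1/2}\Phi^*\Sigma_q^{1/2}$ have Gram matrix at least $I/(4r)$.

\emph{Second embedding: $J=r$ and $n=d_2-2r$.} The catalog contains $K$ copies of $(0,a)$ for each $a\in\mathcal A$, and $\lceil K|\mathcal A|/(2r)\rceil$ copies of $e_i$ for each $i\le2r$. Set
\[
\Phi^*e_j=(-2\cdot\one+f_j,\ -2\cdot\one-f_j,\ \vartheta_j)\quad\text{for }j\le r,\qquad \Phi^*e_j=0\quad\text{for }j>r,
\]
where $\one\in\R^r$ is the all-ones vector. Only $r$ columns are nonzero, and the items $e_i$, $i\le2r$, have negative utility for the first $r$ types.

These items form at least half the catalog, so $\Sigma_p\succeq(4r)^{-1}\sum_{i\le2r}e_ie_i^\top$. The upper left $2r\times r$ block of $\Phi^*$ has Gram matrix at least $2F^\top F=2rI$. Again the first $r$ columns of $\Sigma_p^{1/2}\Phi^*\Sigma_q^{1/2}$ have Gram matrix at least $I/(4r)$.

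In both embeddings, $\Phi^*$ has rank exactly $r$, the value $\sigma=1/(2\sqrt r)$ is allowed, and $\Sigma_p\succ0$. All utilities lie in $[-4,4]$, so $\kappa=1/60$ is allowed. In Case I, both catalogs have at most $4Kd_2^2$ items.

Use Case I for Version I and Case II for Version II. The first embedding has $Jn\ell\ge\frac34\ell_1rd_1$, and the second has $Jn\ell\ge\frac14\ell_2rd_2$. Both have $Jn\ell\le k\le T$, and at least one has $Jn\ell\ge k/8$. Applying \eqref{eq:core} to that embedding proves the theorem. \qed

\end{document}
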